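# From local to global rejection of matched disturbances in stable systems with a finite Koopman representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers nonlinear systems that have an exact finite-dimensional bilinear Koopman representation and are subject to matched disturbances from a known, neutrally stable linear exosystem. Linear regulators are known to reject such disturbances locally. We prove that, if the lifted drift matrix is Hurwitz, local rejection by any output feedback implies global rejection by a linear time-varying output feedback with feedforward terms, including a vanishing dither. In particular, non-resonance of the Jacobian linearization suffices. No minimum-phase, passivity or contraction property is required. The key step is algebraic: a polynomial substitution eliminates the plant state without leaving the Koopman invariant subspace generated by the output. The global controller uses the exact model, and its gains may grow without bound. When a local linear regulator exists, we also give a robust design with bounded gains for compact sets of initial conditions. An example shows that the local-to-global principle fails without the Koopman representation.

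## I. Introduction

Rejecting a disturbance generated by an exosystem is a basic instance of output regulation. For linear systems, solvability does not depend on the size of the disturbance [2]. For nonlinear systems, the classical theory is local [3]. A large disturbance can destabilize a stable plant, and it can be invisible at the output even when all small disturbances are visible.

Kieboom, Bartzioka and Jafarian [1] studied matched disturbances for plants that a finite Koopman dictionary makes bilinear. They showed that a linear internal-model controller succeeds on an ellipsoid of initial errors. The ellipsoid restricts both the plant state and the error in the initial estimate of the disturbance. Convergence in some neighborhood, however, already follows from stability of the closed-loop Jacobian. This raises a question: *does a finite Koopman representation turn local solvability into global solvability, and can the controller remain linear?*

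We answer both parts affirmatively when the lifted drift is Hurwitz and the controller may use time-varying gains and feedforward signals (Proposition 2). The controller order is twice the exosystem order, whatever the size of the dictionary. Constant disturbances and commensurate frequencies are allowed. The proof rests on Proposition 1, which shows that the plant state can be eliminated from the Lie derivatives of the output by linear operations.

Existing non-local results rely on other structure, such as minimum phase [4], convergence [5], incremental passivity [6], or contraction and monotonicity conditions [7], [8]. The recent designs in [9], [10] measure the state, and [11] develops data-driven Koopman output feedback. We know of no earlier result that obtains global rejection for the present class from a condition at the origin.

Several of our tools are classical. Observation spaces and their relation to output derivatives are treated in [12], [13]. Alternating probing and control phases appears in [14], [15]. Generating polynomials in an unknown parameter by Lie brackets is central to ensemble control [16]. Matrix algebras closed under differentiation, like the one used below, also arise in the theory of conformal algebras [17].

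Section II formulates the problem. Section III proves the main results, Section IV gives examples, and Section V concludes. One algebraic lemma is proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Koopman representation and local regulation

Consider
$$\dot x=f(x)+g(x)(u+v),\qquad y=h(x),\tag{1}$$
$$\dot w=Sw,\qquad v=Ew,\tag{2}$$
with $x\in\mathbb R^n$, $u,v\in\mathbb R^m$, $y\in\mathbb R^l$ and $w\in\mathbb R^r$. The maps $f,g,h$ are smooth, with $f(0)=0$ and $h(0)=0$. We take $S^T=-S$ and $(E,S)$ observable. Thus $v\to0$ only if $w=0$. The following assumption is in force throughout Sections II and III.

**Assumption 1.** There is a smooth map $\Psi:\mathbb R^n\to\mathbb R^M$ with $\Psi(0)=0$ such that $x$ is a linear function of $z=\Psi(x)$, and
$$\dot z=Az+\sum_{i=1}^m(B_i+N_iz)(u_i+v_i),\qquad y=Cz.\tag{3}$$

For $m=1$, this is the representation in [1, Lemma 1], on $\mathbb R^n$ and with a dictionary vanishing at the origin. It excludes finite escape under locally integrable inputs. Write $B=[B_1\ \cdots\ B_m]$.

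A *local linear regulator*, as in [1, Proposition 1], is a controller
$$\dot\zeta=F\zeta+Gy,\qquad u=H\zeta+\Gamma y\tag{4}$$
for which some matrix $\Sigma$ satisfies $\Sigma S=F\Sigma$ and $H\Sigma+E=0$, and
$$A_c=\begin{bmatrix}A+B\Gamma C&BH\\GC&F\end{bmatrix}$$
is Hurwitz.

We call $A$ *hyperbolic* if it has no eigenvalue on the imaginary axis. For such $A$, the *non-resonance condition* is
$$C(\mu I-A)^{-1}BEd\ne0\quad\text{whenever } Sd=\mu d,\ \ 0\neq d\in\mathbb C^r.\tag{5}$$
Here $C(sI-A)^{-1}B$ is the transfer function of the Jacobian linearization of (1).

A local linear regulator can exist only if (5) holds. Otherwise $\big((\mu I-A)^{-1}BEd,\,-\Sigma d\big)$ would be an eigenvector of $A_c$ with eigenvalue $\mu$. This vector is nonzero because $H\Sigma d=-Ed\neq0$.

### B. The observation space

Let $\mathcal P$ be the space of real functions $\varphi(z,w)$ that are affine in $z$ and polynomial in $w$. Define
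$$L_A\varphi=\frac{\partial\varphi}{\partial z}Az,\qquad L_S\varphi=\frac{\partial\varphi}{\partial w}Sw,\qquad Y_i\varphi=\frac{\partial\varphi}{\partial z}(B_i+N_iz),$$
and put $Y_c=\sum_ic_iY_i$. Under a constant input $c$, the Koopman generator of (2), (3) is $X+Y_c$, where
$$X=L_A+Y_{Ew}+L_S .$$
A subspace of $\mathcal P$ is *invariant* if $X,Y_1,\dots,Y_m$ preserve it. The *observation space* $\mathcal O$ is the smallest invariant subspace containing $1$ and the components of $y$. It may be infinite-dimensional.

If $\partial_d$ denotes differentiation in $w$ along $d\in\mathbb R^r$, then
$$[\partial_d,Y_i]=0,\qquad[\partial_d,X]=Y_{Ed}+\partial_{Sd}.\tag{6}$$
Hence $\{\varphi\in\mathcal O:\partial_d\varphi\in\mathcal O\text{ for all }d\}$ is invariant. It contains $1$ and the components of $y$, so $\partial_d\mathcal O\subset\mathcal O$.

Two joint states are *indistinguishable* if they give the same output for every input. This relation persists under evolution with a common input and under limits. States at which all elements of $\mathcal O$ agree are indistinguishable [12]. Indeed, analyticity propagates the agreement along piecewise constant inputs, and continuity extends it to all inputs.

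### C. Problem formulation

By a *controller* we mean any rule assigning a locally integrable input to an output signal. It *rejects the disturbance* from $(x(0),w(0))$ if the closed loop has a solution on $[0,\infty)$ and every such solution satisfies $u+v\to0$.

We will construct controllers of the linear form
$$
\begin{aligned}
\dot\xi&=S\xi+\beta(t)\eta,\\
\dot\eta&=(S-\beta(t)I)\eta+K(t)y+b(t),\\
u&=-E\xi+p(t),
\end{aligned}\tag{7}
$$
with $\xi,\eta\in\mathbb R^r$. The state $\xi$ is the internal model, $\eta$ accumulates corrections, and $p$ is a dither. The smooth coefficients $\beta,K,b,p$ are fixed in advance.

**Problem 1 (Global rejection).** Determine when one controller (7) achieves $x\to0$ and $u+v\to0$ from all initial states of the plant, exosystem and controller.

## III. Global matched input disturbance rejection

We first show that $\mathcal O$ contains functions of the disturbance alone. We then measure them with a linear filter and solve Problem 1 for Hurwitz $A$.

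### A. Eliminating the plant state

Let $V$ be the space of complex affine functions of $z$, so that $V[w]$ is the complexification of $\mathcal P$. Choose a maximal chain
$$\mathbb C=V_0\subset V_1\subset\dots\subset V_k=V$$
of subspaces preserved by $L_A,Y_1,\dots,Y_m$. Put $U_0=V_0$ and $U_j=V_j/V_{j-1}$.

Call $U_j$ *actuated* if some $Y_i$ is nonzero on it. An unactuated factor is one-dimensional, and $L_A$ acts on it by a scalar $\lambda_j$. We have $\lambda_0=0$, while $\lambda_j$ is an eigenvalue of $A$ for $j\ge1$.

If $Z\in\operatorname{End}(V)[w]$ is a polynomial matrix acting on $V[w]$, then so is
$$[X,Z]=[L_A+Y_{Ew},Z]+L_SZ,\tag{8}$$
where $L_S$ acts on the entries of $Z$. Let $\mathcal J$ be the complex span of all nonempty products of the matrices $\operatorname{ad}_X^{\,j}Y_i$, $j\geq0$. Its elements are $\mathbb C[w]$-linear, preserve every $V_j[w]$, and vanish on the unactuated factors.

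**Lemma 1.** *For each actuated factor $U_j$, some $Z_j\in\mathcal J$ induces the identity on $U_j[w]$.*

The proof is in the Appendix. The point of the lemma is that one combination of words in $X$ and the $Y_i$, with constant coefficients, works for every value of $w$.

**Proposition 1.** *Let $A$ be hyperbolic. There is a polynomial map $\pi:\mathbb R^r\to\mathbb R^M$ such that every invariant subspace of $\mathcal P$ containing $\varphi(z,w)$ also contains $\varphi(\pi(w),w)$.*

*Proof.* We first remove the actuated factors. Let $P$ be the product, in any order, of the operators $I-Z_j$ from Lemma 1. It induces $0$ on actuated factors and $I$ on the others. Thus $P^2-P$ lowers the chain, and $(P^2-P)^{k+1}=0$.

Choose a polynomial $\theta$ with $\theta\equiv0$ modulo $s^{k+1}$ and $\theta\equiv1$ modulo $(s-1)^{k+1}$. Then $Q=\theta(P)$ is a $\mathbb C[w]$-linear idempotent inducing the same maps on the factors as $P$. Its range $\mathcal Q$ contains $\mathbb C[w]$.

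We next remove the remaining factors other than $U_0$. Consider $X'=QX$ on $\mathcal Q$. It preserves the chain $\mathcal Q\cap V_j[w]$. The successive quotients of this chain vanish for actuated $j$. For unactuated $j$, the induced operator is $\lambda_j+L_S$.

Since $S$ is skew-symmetric, $\mathbb C[w]$ is spanned by eigenfunctions of $L_S$ with eigenvalues in $i\mathbb R$. Descending the chain and using hyperbolicity, we find for each $\varphi\in\mathcal Q$ a polynomial $a$ without roots in $i\mathbb R$ such that $a(X')\varphi\in\mathbb C[w]$. A further polynomial in $X'$, with all roots in $i\mathbb R$, annihilates this function. Consequently,
$$\mathcal Q=\mathbb C[w]\oplus\mathcal H,$$
where $\mathcal H$ is the sum of the generalized eigenspaces of $X'$ with eigenvalues outside $i\mathbb R$. On each individual $\varphi$, the projection $\Pi_0$ onto $\mathbb C[w]$ is given by a polynomial in $X'$.

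For $q\in\mathbb C[w]$ and $\varphi\in\mathcal Q$,
$$X'(q\varphi)=(L_Sq)\varphi+qX'\varphi .$$
Multiplication by an eigenfunction of $L_S$ therefore shifts generalized eigenvalues by an imaginary number. It follows that $\mathcal H$ is closed under multiplication by $\mathbb C[w]$, and so $\Pi_0$ is $\mathbb C[w]$-linear.

The map $\Pi=\Pi_0Q$ is now $\mathbb C[w]$-linear and satisfies $\Pi1=1$. Hence it is the substitution $z_i\mapsto\Pi z_i$. Moreover, $\Pi\varphi$ is a complex linear combination of words in $X$ and the $Y_i$ applied to $\varphi$. Since $\varphi$ is real and affine in $z$, taking real parts proves the claim with $\pi_i=\operatorname{Re}\Pi z_i$. $\square$

In general, $\pi$ is not a steady state, and Proposition 1 applies even when the disturbance makes trajectories diverge. We use it to verify the following condition, which will allow the disturbance to be cancelled in stages.

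**Condition (L).** For every nonzero $S$-invariant subspace $D\subset\mathbb R^r$, some element of $\mathcal O$ restricts on $\mathbb R^M\times D$ to a nonzero linear function of $w$ alone.

**Lemma 2.** *Let $A$ be hyperbolic.*

1. *If (L) fails for $D$, then every element of $\mathcal O$ is constant on $\{(\pi(d),d):d\in D\}$.*
2. *The non-resonance condition (5) implies (L).*

*Proof.* For $\varphi\in\mathcal O$, Proposition 1 gives $q(w)=\varphi(\pi(w),w)\in\mathcal O$. Suppose $q|_D$ is nonconstant. By applying derivatives $\partial_d$ with $d\in D$, we reduce its degree to exactly one without leaving $\mathcal O$. Subtracting a constant then verifies (L) for $D$. This proves the first claim.

For the second, let $\mathcal I\subset\mathcal P$ be spanned by the monomials of degree at least two in $w$. The operator $X$ preserves $\mathcal I$ and $\mathbb R[w]$. On the finite-dimensional space $\mathcal P/(\mathcal I+\mathbb R[w])$, it is block triangular with respect to the degree in $w$. Its eigenvalues there have the form $\lambda$ or $\lambda+\mu$, with $\lambda\in\operatorname{spec}A$ and $\mu\in\operatorname{spec}S$. Its characteristic polynomial $\chi$ thus has no root in $i\mathbb R$. By the Cayley–Hamilton theorem, there are a vector $c_0$ and a matrix $\Lambda$ such that, componentwise,
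$$\chi(X)y\equiv c_0+\Lambda w\pmod{\mathcal I}.\tag{9}$$

Given $D$, choose an eigenvector $d$ of $S$ in its complexification, with eigenvalue $\mu$. Put $z_1=(\mu I-A)^{-1}BEd$. Then $(z_1,d)$ is an eigenvector, with eigenvalue $\mu$, of the Jacobian of (2), (3) at the origin with $u=0$. Differentiating (9) there along $(z_1,d)$ gives
$$\Lambda d=\chi(\mu)Cz_1\ne0.$$
Hence $(\chi(X)y)(\pi(w),w)=c_0+\Lambda w+O(|w|^2)$ is nonconstant on $D$. The first claim now gives (L). $\square$

### B. Linear measurement and cancellation

An *experiment* of duration $T$ consists of smooth functions $p,K,b$ compactly supported in $(0,T)$. Its *reading* is
$$\int_0^T\big(K(t)y(t)+b(t)\big)\,dt,$$
where $y$ is the output of (2), (3) under $u=p$.

**Lemma 3.** *Let $\varphi$ be a vector of elements of $\mathcal O$, let $\mathcal K\subset\mathbb R^M\times\mathbb R^r$ be compact, and let $\alpha,\delta>0$. There is an experiment with $T<\delta$ and $|p|\le\alpha$ whose reading is within $\delta$ of $\varphi(z(0),w(0))$ for all initial states in $\mathcal K$.*

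*Proof.* Fix $\alpha$. Call an element of $\mathcal P$ *readable* if it has the stated property for all $\mathcal K$ and $\delta$. Constants are readable, and short-time averaging reads the components of $y$.

For $t\le1$ and $|p|\le\alpha$, trajectories from $\mathcal K$ stay in a compact set $\mathcal K'$ and have bounded speed. Experiments designed for $\mathcal K'$ can therefore be run consecutively, with an arbitrarily small change of state. This shows that vectors and linear combinations of readable functions are readable.

Let $\varphi$ be readable and $|c|\le\alpha/2$. Choose a smooth function $\vartheta$ supported in $(0,1)$, with $0\le\vartheta\le2$ and integral one. Let $\Phi_\tau$ be the flow over $[0,\tau]$ under the input $c\,\vartheta(t/\tau)$. Uniformly on $\mathcal K$,
$$\frac{\varphi\circ\Phi_\tau-\varphi}{\tau}\longrightarrow(X+Y_c)\varphi\qquad(\tau\to0).$$
Fix a small $\tau$. Read $\varphi$, apply this input, and read $\varphi$ again. As the durations and errors of the two readings tend to zero, their difference tends uniformly to $\varphi\circ\Phi_\tau-\varphi$. Thus $(X+Y_c)\varphi$ is readable.

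Taking $c=0$ and then forming differences shows that the readable functions form an invariant subspace. This subspace contains $\mathcal O$. $\square$

Put $e=w-\xi$, so that $u+v=Ee+p$ under (7). We use two kinds of time segment, each with coefficients compactly supported in its interior. Time is measured from the start of the segment.

In a *measurement*, $\beta=0$. Then $(z,e)$ obeys (2), (3) with input $p$. If we use an experiment with $K$ and $b$ premultiplied by $e^{St}$, and its reading is $\varrho\in\mathbb R^r$, then
$$e(T)=e^{ST}e(0),\qquad\eta(T)=e^{ST}(\eta(0)+\varrho).\tag{10}$$

In a *transfer*, $K,b,p$ vanish and $\beta\ge0$. With $\sigma(t)=\exp(-\int_0^t\beta)$,
$$e(t)=e^{St}\big(e(0)-(1-\sigma(t))\eta(0)\big),\qquad\eta(t)=\sigma(t)e^{St}\eta(0).\tag{11}$$

A *program* is a finite concatenation of such segments. Within a segment, $u$ does not depend on the output measured during that segment. Closed-loop solutions therefore exist throughout every program and depend continuously on the initial state.

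**Lemma 4.** *Assume (L). For all $R,\varepsilon>0$ there is a program of duration $T<\varepsilon$, with $|p|\le\varepsilon$, such that $|z(0)|,|e(0)|,|\eta(0)|\le R$ implies*
$$
\begin{gathered}
|e(T)|+|\eta(T)|<\varepsilon,\\
|z(t)-z(0)|<\varepsilon,\qquad|e(t)|<|e(0)|+|\eta(0)|+\varepsilon\quad(0\le t\le T).
\end{gathered}\tag{12}
$$

*Proof.* The inequalities are strict, so a program satisfying them on a compact set also satisfies them on a neighborhood of that set.

We first treat initial states with $\eta(0)=0$ and $e(0)$ in an $S$-invariant subspace $D$, by induction on $\dim D$. For $D=0$, a short segment with zero coefficients suffices.

For $D\ne0$, let $L$ consist of those $a\in D$ for which $a^Tw$ agrees on $\mathbb R^M\times D$ with an element of $\mathcal O$. Condition (L) gives $L\neq0$. The set $\mathbb R^M\times D$ is invariant under the dynamics, and $X(a^Tw)=-(Sa)^Tw$, so $L$ is $S$-invariant. The same is then true of $D'=D\cap L^\perp$.

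Take the program given by induction for $(D',R+1,\varepsilon/2)$. It works on a neighborhood $\mathcal U$ of its compact set of initial states. Precede it by two segments, each shorter than $\delta$:

- a measurement, with $|p|\le\varepsilon$, whose reading $\varrho$ is within $\delta$ of the orthogonal projection $P_Le(0)$;
- a transfer whose final value of $\sigma$ is at most $\delta$.

The measurement exists by Lemma 3. By (10) and (11), throughout these two segments
$$e^{-St}e(t)=e(0)-s\varrho\quad\text{for some }s\in[0,1].$$
Thus $|e(t)|\le|e(0)|+\delta$. The plant input is bounded uniformly for $\delta\leq1$, so $z$ moves by $O(\delta)$. At the end of the transfer, $\eta=O(\delta)$ and $e$ is within $O(\delta)$ of $e^{St}(I-P_L)e(0)\in D'$. For small $\delta$, the state lies in $\mathcal U$ and the combined program satisfies (12). This completes the induction.

For general $\eta(0)$, take the program for $(\mathbb R^r,2R+1,\varepsilon/2)$. Precede it by a sufficiently short transfer with sufficiently small final $\sigma$. During this transfer, (11) gives $|e(t)|\le|e(0)|+|\eta(0)|$, and the same neighborhood argument applies. $\square$

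### C. From local to global rejection

**Proposition 2.** *Let Assumption 1 hold with $A$ Hurwitz. The following statements are equivalent.*

1. *Some controller rejects the disturbance from every $(x(0),w(0))$ in a neighborhood of the origin.*
2. *In some neighborhood of the origin, no state $(x,w)$ with $w\ne0$ is indistinguishable from $(0,0)$.*
3. *Condition (L) holds.*
4. *There is a controller (7) for which $x$, $y$, $u+v$ and $\xi-w$ tend to zero exponentially from every initial state, with constants depending on that state.*

*All four hold under the non-resonance condition (5). In statement 4, the dither can be chosen arbitrarily small and exponentially decaying. After a fixed time-varying rescaling, which keeps the controller linear, $\eta$ also tends to zero.*

*Proof.* A quadratic Lyapunov function for $A$ gives $\delta_0>0$ with the following property. For signals $a$ with $|a(t)|\le\delta_0$, the systems
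$$\dot z=\Big(A+\sum_ia_i(t)N_i\Big)z\tag{13}$$
are exponentially stable, uniformly in $a$.

*1 implies 2.* Suppose that $(x,w)$ lies in the neighborhood and is indistinguishable from $(0,0)$. A closed-loop pair $(u,y)$ from $(0,0)$ is then also a closed-loop pair from $(x,w)$. Hence both $u\to0$ and $u+v\to0$, which forces $w=0$.

*2 implies 3.* Suppose (L) fails for $D$, and take a small nonzero $d\in D$. By Lemma 2, the lifted states $(\pi(d),d)$ and $(\pi(0),0)$ are indistinguishable. Evolving both with $u=0$ gives indistinguishable states
$$(z(t),e^{St}d)\quad\text{and}\quad(e^{At}\pi(0),0).$$
Let $x^0(t)$ solve (1) with $x^0(0)=0$, $u=0$ and $w(0)=d$. Stability of (13) gives
$$z(t)-\Psi(x^0(t))\to0,\qquad\sup_{t\geq0}|x^0(t)|=O(|d|).$$
Since $S$ is skew-symmetric, there are times $t_j\to\infty$ with $e^{St_j}\to I$. Along a subsequence, $x^0(t_j)\to x^*$. In the limit, $(x^*,d)$ is indistinguishable from $(0,0)$, and $|x^*|=O(|d|)$. As $d$ can be arbitrarily small, statement 2 fails.

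*3 implies 4.* Fix $\alpha\in(0,1)$ and put $\varepsilon_k=\alpha2^{-k}$. We define the coefficients successively on $[k,k+1]$, $k=0,1,\dots$

Suppose they are defined on $[0,k]$. Let $R_k>0$ bound $|z(k)|$, $|e(k)|$ and $|\eta(k)|$ over all initial states $(z,e,\eta)$ of norm at most $k$. On $[k,k+1]$, run the program of Lemma 4 for $(R_k,\varepsilon_k)$, followed by zero coefficients. The resulting coefficients are smooth on $[0,\infty)$.

Every initial state has norm at most $k$ for all large $k$. Zero coefficients preserve $|e|$ and $|\eta|$, so for these $k$,
$$|e(k+1)|+|\eta(k+1)|<\varepsilon_k .$$
By (12), $|e(t)|<\varepsilon_k+\varepsilon_{k+1}$ on $[k+1,k+2]$. Thus $e$, $p$ and $u+v=Ee+p$ decay exponentially. Stability of (13) gives the same for $z$, and hence for $x$ and $y$.

Finally, let $m_k$ bound $|\eta|$ on $[k,k+1]$ over the initial states of norm at most $k$. Choose a smooth $\gamma>0$ with $\gamma\ge2^km_k$ on that interval. Then $\eta/\gamma\to0$ along every solution. Using $\eta/\gamma$ as the controller state preserves linearity and leaves $u$ unchanged.

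*4 implies 1.* Fix the initial state of the controller.

The sufficiency of (5) follows from Lemma 2. $\square$

The next result uses only one program and then switches to the time-invariant regulator of [1]. It also allows unstable $A$. Given a local linear regulator, let $\mathcal B$ be the set of plant states from which the undisturbed loop (1), (4), with $\zeta(0)=0$, converges to the origin.

**Corollary 1.** *Let Assumption 1 hold with $A$ hyperbolic, and let (4) be a local linear regulator. Let $\mathcal K\subset\mathcal B\times\mathbb R^r$ be compact. If $A$ is Hurwitz, any compact $\mathcal K\subset\mathbb R^n\times\mathbb R^r$ is allowed.*

*There is a program of finite duration $T$, started at $\xi=\eta=0$, such that switching to (4) with $\zeta(T)=\Sigma\xi(T)$ gives $x\to0$ and $u+v\to0$ from every state in $\mathcal K$.*

*The same controller works under sufficiently small measurement noise on $[0,T]$ and sufficiently small $C^1$ perturbations of $f,g,h$ preserving $f(0)=0$ and $h(0)=0$. The perturbed plant need not satisfy Assumption 1.*

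*Proof.* With $\tilde\zeta=\zeta-\Sigma w$, the loop after switching is
$$\dot x=f(x)+g(x)\big(H\tilde\zeta+\Gamma h(x)\big),\qquad\dot{\tilde\zeta}=F\tilde\zeta+Gh(x),\tag{14}$$
and $u+v=H\tilde\zeta+\Gamma y$. The Jacobian of (14) at the origin is similar to the restriction of $A_c$ to the range of the injective matrix $\operatorname{diag}(D\Psi(0),I)$. It is therefore Hurwitz, and the basin of the origin is open.

The existence of (4) implies (5), and hence (L). Since $\tilde\zeta(T)=-\Sigma e(T)$, Lemma 4 with small $\varepsilon$ places all switching states in a compact subset of the basin.

If $A$ is Hurwitz, the unforced plant takes any compact set into a small ball in $\mathcal B$ in a common time $\tau$. Append an interval of length $\tau$ with zero coefficients. On it $|e|<\varepsilon$, so continuous dependence gives the same conclusion for small $\varepsilon$.

For robustness, take a quadratic Lyapunov function for the Jacobian of (14). A small sublevel set lies in the basin for all sufficiently $C^1$-close plants with the same equilibrium. The nominal trajectories from $\mathcal K$ lie in its interior at a common finite time. By continuous dependence, so do the perturbed trajectories. $\square$

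### Controller synthesis

Under (L), one applies words in $X$ and the $Y_i$ to $y$ until their span, together with the constants, contains a nonzero linear function of $w$. One then repeats the search on the subspace $D'$ of Lemma 4. This takes at most $r$ stages, each requiring only linear algebra. Lemma 3 converts the resulting identities into dithers and filter gains.

These filters approximate derivatives, so their gains can be large. Proposition 2 assumes an exact model and noise-free measurements. It asserts neither bounded gains nor Lyapunov stability. In Corollary 1 the gains are bounded, and the robustness margin depends on $\mathcal K$.

## IV. Examples

In all three examples the input is scalar, and we write $Y=Y_1$.

### A. A non-minimum-phase plant that the disturbance destabilizes

Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+(1+x_1)(u+v),\qquad y=x_1-x_2 .$$
Assumption 1 holds with $z=x$, and $A$ is Hurwitz. The Jacobian transfer function is $(1-s)/(s^2+s+1)$. It has an unstable zero, and the high-frequency gain $-(1+x_1)$ of the plant changes sign. A constant disturbance $v>1$ makes the uncontrolled plant exponentially unstable.

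Nevertheless, (5) holds for every exosystem (2), so Proposition 2 gives global rejection.

Here the elimination is explicit. The operator $Z=[X,Y]$ satisfies $Z(1+x_1)=-(1+x_1)$ and $Zx_2=1+x_1+x_2$. Hence $I-Z^2$ is the substitution $x=\pi\equiv(-1,0)$. Evaluating $X^3y$ at this point gives $-1-v$, and therefore
$$v=-1-\big(I-[X,Y]^2\big)X^3y .$$

### B. Probing cannot be omitted in general

The example of [1] is
$$\dot x_1=\kappa_1x_1+x_1(u+v),\qquad\dot x_2=\kappa_2(x_2-x_1^2)+u+v,\qquad y=x_2-\tfrac16x_2^3,$$
with $\kappa_1,\kappa_2<0$. Its ten-dimensional lifting has Hurwitz drift, and its Jacobian transfer function is $1/(s-\kappa_2)$. Proposition 2 applies for every exosystem (2). Explicitly, $Y^2y=-x_2$ and
$$v=-\big(I-\tfrac12Y\big)(X-\kappa_2)Y^2y .$$

Now take a constant disturbance. With $u=0$, the state $x=(0,\sqrt6)$, $v=-\kappa_2\sqrt6$ is an equilibrium with $y=0$. Any controller that answers $y\equiv0$ with $u\equiv0$ fails to reject this disturbance. A globally successful controller must therefore act even while it observes nothing.

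### C. The Koopman representation cannot be omitted

Consider a constant disturbance $v=w$ and the analytic plant
$$\dot x_1=-x_1+u+v,\qquad\dot x_2=(-1+u+v)x_2,\qquad y=\sin x_1 .$$
The unforced plant is globally exponentially stable. The controller $\dot\zeta=y$, $u=-\zeta$ rejects the disturbance locally. However, the states
$$(x_1,x_2,w)=(2\pi k,\,1,\,2\pi k),\qquad k\in\mathbb Z,$$
are mutually indistinguishable, where $\pi$ now denotes the usual constant. No controller rejects the disturbance from all of them.

Even $y\to0$ with bounded states is impossible. If their common output tends to zero, then $x_1\to(j+2k)\pi$ for an integer $j$ independent of $k$. The time average of $u+v$ has the same limit, so $x_2$ diverges for large $k$.

## V. Conclusion

For systems with an exact finite-dimensional bilinear Koopman representation and Hurwitz lifted drift, local and global rejection of matched exosystem disturbances are equivalent. Whenever they are possible, a linear time-varying controller with feedforward terms and $2r$ states achieves global rejection. The reason is that the observation space is closed under a polynomial substitution that removes the plant state. Open directions include global rejection with bounded gains, unknown frequencies, and lifted systems with eigenvalues on the imaginary axis.

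## Appendix

We use Schur's lemma and three classical facts over $\mathbb C$.

- A unital matrix algebra that acts irreducibly is the full matrix algebra (Burnside's theorem) [18].
- A unital matrix algebra that acts completely reducibly is semisimple, and all its derivations are inner [18], [19].
- For each matrix size there is a *central polynomial*: a polynomial in noncommuting variables, without constant term, whose values on matrices of that size are scalar and not all zero [20].

*Proof of Lemma 1.* Fix an actuated factor $U$, and let $\mathcal J_U\subset\operatorname{End}(U)[w]$ be the algebra induced by $\mathcal J$.

*Step 1: $\mathcal J_U$ is closed under differentiation in $w$.* By construction, $\operatorname{ad}_X$ preserves $\mathcal J$. From (6), $\partial_dY_i=0$ and
$$\partial_d[X,Z]=[Y_{Ed},Z]+\partial_{Sd}Z+[X,\partial_dZ].$$
Induction on $j$, simultaneously for all $d$, gives $\partial_d(\operatorname{ad}_X^{\,j}Y_i)\in\mathcal J$. The product rule completes the step.

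*Step 2: evaluation at $w=0$ maps $\mathcal J_U$ onto $\operatorname{End}(U)$.* By (8), the image $J$ is spanned by the nonempty products of the operators $\operatorname{ad}_{L_A}^{\,j}Y_i$ on $U$. Put $J'=J+\mathbb CI$.

Conjugation by $e^{tL_A}$ preserves $J'$. Thus, if $W$ is a minimal nonzero $J'$-invariant subspace, so is each $e^{tL_A}W$. The sum of these subspaces is preserved by $L_A$ and the $Y_i$, so it equals $U$. Hence $J'$ acts completely reducibly.

The derivation $[L_A,\cdot\,]$ of $J'$ is therefore inner: there is $T\in J'$ such that $L_A-T$ commutes with $J'$. In particular, $L_A-T$ commutes with the $Y_i$ and with $T$, and hence with $L_A$. By Schur's lemma it is scalar. Thus $L_A\in J'$, and Burnside's theorem gives $J'=\operatorname{End}(U)$. Since $U$ is actuated, $J$ is a nonzero ideal of this simple algebra, so $J=\operatorname{End}(U)$.

*Step 3: $I\in\mathcal J_U$.* Let $c$ be a central polynomial for $\operatorname{End}(U)$. By Step 2, there are $T_1,\dots,T_s\in\mathcal J_U$ with $c(T_1(0),\dots,T_s(0))\ne0$. Then
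$$c(T_1(w),\dots,T_s(w))=q(w)I\in\mathcal J_U$$
for a nonzero scalar polynomial $q$. Some partial derivative of $q$, possibly of order zero, is a nonzero constant. Step 1 now gives $I\in\mathcal J_U$. $\square$
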